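# CONVERGENCE OF ITERATES FOR SADDLE POINT PROBLEMS OF QUASICONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Yu left open the convergence of iterates of subgradient methods for quasiconvex-quasiconcave saddle point problems. We study this question for arbitrary methods, counting as an iterate every point at which the function is evaluated. For functions that are Hölder of order $p$ and have no non-global local extrema in either variable, we construct a deterministic method whose iterates converge to the *set* of saddle points. It uses function values and quasi-subgradients, and its $k$-th iterate has duality gap $O(k^{-p/23})$ for every $k$. The constant depends on the Hölder modulus and on the diameters and inradii of the constraint sets, but not on the dimension. Without the assumption on local extrema, no deterministic method has a dimension-free rate.

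We then prove that convergence to a saddle *point* cannot be guaranteed. Every local method, even with unlimited memory, randomization and derivatives of all orders, fails with positive probability to converge to a saddle point for some $C^\infty$ problem of the same class on a square.

2010 *Mathematics Subject Classification.* Primary 90C26, 90C47; Secondary 65K05, 90C60.

*Key words and phrases.* Saddle point problem; Quasiconvex optimization; Subgradient method; Last-iterate convergence; Impossibility theorem.

## 1. Introduction

Zero-sum games, Lagrangian duality and robust fractional programming all lead to the problem of finding $(x^*,y^*)\in X\times Y$ with
$$F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)\quad\text{for all }x\in X,\ y\in Y. \tag{1.1}$$
By Sion's theorem [20], a solution exists if $X$ and $Y$ are compact and convex and $F$ is separately continuous, quasiconvex in $x$ and quasiconcave in $y$. We write $v=F(x^*,y^*)$ for the saddle value.

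Convergence of iterates is well understood in two special cases. If $y$ is absent, the normalized subgradient method converges under suitable stepsizes [14]. If $F$ is convex-concave, regularized subgradient iterations converge to a saddle point [3, 5], as does the extragradient method for smooth $F$ [16]. Rates are also known in that case, both for averages [17] and, under smoothness, for the last iterate [7, 22]. In the convergent methods, the points at which $F$ is evaluated themselves approach a solution. This matters in a game, where evaluating $F$ at a pair of strategies means playing that pair.

Much less is known under Sion's hypotheses, since quasiconvexity survives neither averaging of payoffs nor the addition of a regularizer. Such games appear among the examples in [1], and general fixed point methods [8] apply to them without dimension-free guarantees. The closest work is that of Hu, Yang and Yu [13]. Under a Hölder condition, they proved that simultaneous quasi-subgradient steps with diminishing stepsizes give
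$$\liminf_{k\to\infty}F(x_k,y_k)\le v\le\limsup_{k\to\infty}F(x_k,y_k), \tag{1.2}$$
and they left the convergence of the iterates open.

In this paper we ask what *any* method can achieve in this respect. Throughout, the iterates $z_k=(x_k,y_k)$, $k\ge1$, are all the points at which $F$ is evaluated, including those in inner loops. We obtain three results.

- **The iterates can approach the saddle set at a dimension-free rate.** Suppose that $F$ is Hölder of order $p$ and has no non-global local extrema in either variable, and that $X$ and $Y$ have a bounded ratio of diameter to inradius. We give a method, using exact values and quasi-subgradients, for which every $z_k$ has duality gap $O(k^{-p/23})$ (Theorem 3.4). In particular, $F(x_k,y_k)\to v$, in place of (1.2). In fixed dimension, a variant has rate $k^{-p/2}$ up to logarithms.
- **The assumption on local extrema cannot be dropped.** Without it, every deterministic method whose gaps always tend to zero has, on some Lipschitz problem, a constant gap at a time exponential in the dimension (Theorem 3.7).
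- **No local method always converges to a saddle point.** This holds for $C^\infty$ functions on $[-1,1]^2$ satisfying all the assumptions of the first result, and it includes almost sure convergence of stochastic methods (Theorem 4.2).

Thus a guarantee available both for quasiconvex minimization and for convex-concave problems is lost in their common generalization. To our knowledge, the first result is the first last-iterate rate for this class. The negative results concern the evaluation points, and say nothing about a separately reported sequence.

Earlier negative results for learning in games restrict the algorithm or its information. They concern uncoupled dynamics [12], continuous dynamics with stability requirements [21], particular families of algorithms [6], or bandit feedback [9]. Theorem 4.2 assumes only locality and measurability.

Several of our tools have precedents. The certificates below are related to the accuracy certificates of [18]. The negative results use the resisting oracle idea of [19], and the alternation that ends Section 4 resembles Gold's argument on identification in the limit [10].

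Section 2 collects the assumptions and basic lemmas. Section 3 presents the method, its rate, and the counterexample without the assumption on local extrema. Section 4 proves the impossibility theorem.

## 2. Notation and preliminary results

Norms are Euclidean, $t_+=\max\{t,0\}$, and $C$ denotes an absolute constant that may change from line to line. Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$. We use the following assumptions.

- **(A1)** $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are compact convex sets of diameter at most $D$, and each contains a known ball of radius $\kappa D>0$.
- **(A2)** For $x\in X$ and $y\in Y$, the function $F(\cdot,y)$ is quasiconvex on $\mathbb R^n$ and $F(x,\cdot)$ is quasiconcave on $\mathbb R^m$. Both are Hölder of order $p\in(0,1]$ with modulus $L$.
- **(A3)** For $x\in X$ and $y\in Y$, every local minimizer of $F(\cdot,y)$ and every local maximizer of $F(x,\cdot)$ is global.

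Assumption (A3) holds for semistrictly quasiconvex-quasiconcave functions, including convex-concave and pseudoconvex-pseudoconcave ones; see [2]. Put
$$\varphi(x)=\max_{y\in Y}F(x,y),\qquad \psi(y)=\min_{x\in X}F(x,y),\qquad \operatorname{Gap}(x,y)=\varphi(x)-\psi(y).$$
Then $\psi\le v\le\varphi$, and the gap vanishes exactly on the set $Z^*$ of saddle points.

In the analysis of our method we rescale so that both diameters are at most $1$. The modulus of continuity of $F$ in each variable, and hence of $\varphi$ and $\psi$, is then $\omega(t)=L(Dt)^p$.

**Definition 2.1.** A *query* at $(x,y)\in X\times Y$ returns a *record* $(x,y,f,g,h)$, where $f=F(x,y)$.

(a) If $x$ minimizes $F(\cdot,y)$ on $\mathbb R^n$, then $g=0$. Otherwise $g$ is a unit quasi-subgradient: $\|g\|=1$ and $\langle g,x'-x\rangle\le0$ whenever $F(x',y)<f$.

(b) If $y$ maximizes $F(x,\cdot)$ on $\mathbb R^m$, then $h=0$. Otherwise $\|h\|=1$ and $\langle h,y'-y\rangle\ge0$ whenever $F(x,y')>f$.

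Item (i) of the next lemma is a form of Konnov's inequality [15], on which [13] also relies.

**Lemma 2.2.** *Assume (A2). For every record and all $x'\in X$, $y'\in Y$, the following hold.*

(i) $F(x',y)\ge f-\omega(\langle g,x-x'\rangle_+)$ *and* $F(x,y')\le f+\omega(\langle h,y'-y\rangle_+)$.

(ii) *Under (A3), $F(x',y)\le f$ implies $\langle g,x'-x\rangle\le0$, and $F(x,y')\ge f$ implies $\langle h,y'-y\rangle\ge0$.*

*Proof.* By symmetry we treat $x$, and we may assume $g\neq0$. The set $\{F(\cdot,y)<f\}$ is open, so it misses the closed halfspace $H=\{u:\langle g,u-x\rangle\ge0\}$. Thus $F(\cdot,y)\ge f$ on $H$, and projecting $x'$ onto $H$ gives (i).

If $x'$ lies in the interior of $H$ and $F(x',y)\le f$, then $x'$ is a local minimizer with value $f$. By (A3), $f$ is the global minimum, contradicting $g\ne0$. □

A *cutting rule of accuracy $\gamma$* on a set $K$ proposes points $c_1,\dots,c_N\in K$. After proposing $c_i$ it is fed an arbitrary vector $g_i$ with $\|g_i\|\le1$, and it guarantees
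$$\min_{i\le N}\langle g_i,c_i-u\rangle\le\gamma\quad\text{for all }u\in K. \tag{2.1}$$
We use two classical rules; see [19].

**Lemma 2.3.** *Let $K\subseteq\mathbb R^d$ be a convex body of diameter at most $1$, and let $\gamma\in(0,1]$. Each of the following is a cutting rule of accuracy $\gamma$.*

(a) *The subgradient rule $c_{i+1}=P_K(c_i-\gamma g_i)$, where $P_K$ is the projection, with $N=\lceil\gamma^{-2}\rceil$.*

(b) *The centroid rule, in which $c_i$ is the centroid of $\{u\in K:\langle g_j,u-c_j\rangle\le0\text{ for }j<i\}$, with $N=\lceil3d\log(2/\gamma)\rceil$.*

*Proof.* For (a), sum the inequalities
$$\|c_{i+1}-u\|^2\le\|c_i-u\|^2-2\gamma\langle g_i,c_i-u\rangle+\gamma^2.$$
For (b), suppose that $u$ violates (2.1). Then all $g_i\ne0$, and the set $u+\gamma(K-u)$ survives all cuts. By Grünbaum's theorem [11], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. Hence $\gamma^d\le(1-1/e)^N$, which is false. □

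**Definition 2.4.** Consider a finite family of records $(x_j,y_j,f_j,g_j,h_j)$.

(a) It is a *lower $(\sigma,\delta)$-certificate* with center $b\in Y$ and level $\alpha$ if $\|y_j-b\|\le\sigma$ and $f_j\ge\alpha$ for all $j$, and $\min_j\langle g_j,x_j-x\rangle\le\delta$ for all $x\in X$.

(b) It is an *upper $(\sigma,\delta)$-certificate* with center $a\in X$ and level $\beta$ if $\|x_j-a\|\le\sigma$ and $f_j\le\beta$ for all $j$, and $\min_j\langle h_j,y-y_j\rangle\le\delta$ for all $y\in Y$.

A lower and an upper certificate form an *ordered pair* if $\beta\le\alpha$.

**Lemma 2.5.** *Assume (A1) and (A2), and consider certificates as in Definition 2.4.*

(i) $\psi(b)\ge\alpha-\omega(\sigma)-\omega(\delta)$ *and* $\varphi(a)\le\beta+\omega(\sigma)+\omega(\delta)$.

(ii) *Let $\tau=\delta/\kappa\le1$. Given $x\in X$, one can compute without queries a point $\tilde x\in X$ and a record $j$ of the lower certificate such that*
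$$\|\tilde x-x\|\le\tau,\qquad F(\tilde x,y_j)\ge\alpha.$$
*Likewise, given $y\in Y$, one can compute $\tilde y\in Y$ and a record $i$ of the upper certificate with $\|\tilde y-y\|\le\tau$ and $F(x_i,\tilde y)\le\beta$.*

*Proof.* By symmetry we treat the lower certificate. For every $x\in X$, Lemma 2.2(i) gives $j$ with $F(x,y_j)\ge\alpha-\omega(\delta)$. This proves (i).

For (ii), let $o$ be the center of the ball in $X$, and put $x^\circ=(1-\tau)x+\tau o$. Choose $j$ with $\langle g_j,x_j-x^\circ\rangle\le\delta$, and set
$$\tilde x=x^\circ+\delta g_j=(1-\tau)x+\tau(o+\kappa g_j)\in X.$$
Then $\|\tilde x-x\|\le\tau$ and $\langle g_j,x_j-\tilde x\rangle\le0$, so Lemma 2.2(i) applies. □

We call $\tilde x$ and $\tilde y$ the *shifts* of $x$ and $y$.

## 3. Subgradient method with a rate for every iterate

This section constructs a method for (1.1) under (A1)–(A3) and bounds the gap at each of its queries.

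The natural way to test a point $a\in X$ is to maximize $F(a,\cdot)$, but this visits points $d\in Y$ at which $\psi$ is far below $v$. Instead, we walk towards $d$ in short steps from the center of a lower certificate. At each step we either verify that $\psi$ is still close to $v$, or obtain a cut that makes the rest of the walk unnecessary. Points of $X$ are approached in a similar way.

The method runs in stages indexed by $\eta=1,\frac12,\frac14,\dots$. In stage $\eta$, put
$$\sigma=\eta^2,\qquad\delta=\kappa\eta^3/8,\qquad\tau=\eta^3/8,\qquad\varepsilon=\omega(3\eta).$$
The number $\varepsilon$ is used only in the analysis.

During a stage with $\eta<1$, the method holds an ordered pair of $(\sigma,\delta)$-certificates. The lower one has center $b_0$ and level $\alpha$, and the upper one has center $a_0$ and level $\beta$. Lemma 2.5(i) and $\beta\le\alpha$ give
$$\alpha\le v+2\varepsilon,\qquad\varphi(a_0)\le v+4\varepsilon,\qquad\psi(b_0)\ge v-4\varepsilon. \tag{3.1}$$
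A $(\sigma/4,\delta/8)$-certificate is called *refined*. Each stage must produce an ordered pair of refined certificates, which is exactly what the next stage needs. It does so with three procedures.

**Probe.** The data are a base $a\in X$, a radius $r\in(0,1]$ and an accuracy $\gamma$. Run a cutting rule of accuracy $\gamma$ on $X$. For each proposed $c$, query a point $(x,y)$, specified by the calling procedure, with
$$\|x-(a+r(c-a))\|\le r\gamma. \tag{3.2}$$
If $\langle g,a-x\rangle\ge r\gamma$, call the record a *hit* and end the probe. Otherwise feed $g$ to the rule.

**Scan.** The data are a base $a\in X$ and one of two modes.

- *Coarse mode:* $r=\theta=\eta$, and $\Pi(y)$ is the shift of $y$.
- *Fine mode:* $r=\sigma/8$, $\theta=\delta/24$, and $\Pi(y)=y$.

Run a cutting rule of accuracy $\theta$ on $Y$. For each proposed $d$, put $b_t=b_0+t(d-b_0)$ and perform the following steps for $t=\eta,2\eta,\dots,1$. Both probes have base $a$ and radius $r$.

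- **(S1)** Run a probe of accuracy $\theta$ with queries $(a+r(c-a),\Pi(b_t))$. Select its hit or, if there is none, one of its records of least value. If the selected record is a hit with $f>\alpha$, *abort* the scan and return it. Otherwise *accept* it if $\langle h,d-y\rangle\le\theta$.
- **(S2)** If nothing was accepted, run a probe of accuracy $\eta$ as follows. For each $c$, let $x$ be the shift of $a+r(c-a)$, with associated record $j$, and query
$$\bigl(x,\ \Pi(y_j+t(d-y_j))\bigr).$$
If there is a hit with $f>\alpha$, abort the scan and return it. If there is a hit with $f\le\alpha$, accept it. If there is no hit, go to the next $t$.

As soon as a record is accepted, feed $-h$ to the rule on $Y$ and go to its next proposal. If that rule finishes, the scan is *complete*. An accepted record of largest value is then called its *top record*.

In both modes $\tau\le r\eta$, so (S2) respects (3.2). Also,
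$$\|\Pi(y)-y\|\le\min\{\tau,\eta\theta\}. \tag{3.3}$$
Hence at $t=1$ step (S1) always aborts or accepts.

**Primal pass.** Let $\mu=\sigma\delta/192$, the value of $r\theta$ in fine mode. Run a cutting rule of accuracy $\mu/2$ on $X$. For each proposed $a$, proceed as follows.

- **(P1)** Run coarse scans with bases $a_t=a_0+t(a-a_0)$ for $t=\eta,2\eta,\dots,1$, in this order. If one aborts, feed the vector $g$ of the returned record to the rule and go to the next proposal.
- **(P2)** If none aborts, run a fine scan with base $a$.
  - If it aborts, feed the vector $g$ of the returned record.
  - If it is complete and its top record is a hit, save the accepted records as an upper certificate, and feed the vector $g$ of the top record.
  - If it is complete and its top record is not a hit, end the stage with the two certificates given by Lemma 3.2(i) and (ii) below.

When the rule finishes, replace the upper certificate by a saved one of least level, if any was saved.

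A *dual pass* is a primal pass for the function $(y,x)\mapsto-F(x,y)$. This exchanges the two players and the two certificates.

**Algorithm 3.1.** Use one of the rules of Lemma 2.3 throughout. For $\eta=1,\frac12,\frac14,\dots$, perform a primal pass, a dual pass and a primal pass, unless (P2) ends the stage earlier. In the initial stage $\eta=1$, start with $\alpha=\beta=0$ and omit (P1).

In the initial stage only $t=1$ occurs, so $b_t=d$ and (S2) is never reached. That stage therefore uses the two levels but no certificates. All queries of the algorithm lie in $X\times Y$, and it uses neither $L$ nor $p$.

We analyze the three procedures in turn.

**Lemma 3.1.** *If a probe of accuracy $\gamma$ has no hit, then for every $x'\in X$ one of its records satisfies $\langle g,x-x'\rangle\le3\gamma$.*

*Proof.* Write $x=a+r(c-a)+u$ with $\|u\|\le r\gamma$. Since the record is not a hit,
$$r\langle g,a-c\rangle=\langle g,a-x\rangle+\langle g,u\rangle<2r\gamma.$$
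Therefore
$$\langle g,x-c\rangle=(1-r)\langle g,a-c\rangle+\langle g,u\rangle\le2\gamma.$$
Now apply (2.1). □

**Lemma 3.2.** *Consider a scan with base $a$, and let $f^*$ be the value of its top record if it is complete.*

(i) *If it is complete, its accepted records form an upper $(2r,2\theta)$-certificate with center $a$ and level $f^*$.*

(ii) *If the top record is a hit, then $f^*\le\alpha$. Otherwise the probe containing it forms a lower $(0,3\theta)$-certificate of level $f^*$.*

(iii) *If $\eta<1$ and the scan is complete, then $\varphi(a)\le v+4\varepsilon$.*

(iv) *If $\eta<1$, every query $(x,y)$ of the scan satisfies $\psi(y)\ge v-10\varepsilon$, whether or not the scan is complete.*

*In fine mode, the certificates in (i) and (ii) are refined.*

*Proof.* (i) We claim that the record accepted for $d$ satisfies
$$\langle h,d-y\rangle\le\theta. \tag{3.4}$$
In (S1) this is the acceptance test. In (S2) the choice of the shift gives $F(x,y_j)\ge\alpha\ge f$, so $\langle h,y-y_j\rangle\le0$ by Lemma 2.2(ii). Write $y=(1-t)y_j+td+u$, where $\|u\|\le\eta\theta$ by (3.3). Then
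$$t\langle h,d-y\rangle=(1-t)\langle h,y-y_j\rangle-\langle h,u\rangle\le\eta\theta.$$
Since $t\ge\eta$, this proves (3.4).

By (2.1), for each $y'\in Y$ some proposal $d$ has $\langle h,y'-d\rangle\le\theta$. With (3.4), this gives $\langle h,y'-y\rangle\le2\theta$. Finally, every query has $\|x-a\|\le r+\tau\le2r$.

(ii) An accepted hit has value at most $\alpha$, since otherwise the scan would abort. Any other accepted record has least value in a probe of type (S1) without a hit. All queries of that probe share the same $y$, so Lemma 3.1 gives the certificate.

(iii) If the top record is a hit, then $f^*\le v+2\varepsilon$ by (3.1). Otherwise $f^*\le v+\varepsilon$ by (ii) and Lemma 2.5(i). In both cases (i) gives $\varphi(a)\le f^*+2\varepsilon\le v+4\varepsilon$.

(iv) Fix $d$. We first show that
$$\psi(b_t)\ge v-9\varepsilon\quad\text{whenever the walk goes beyond }t. \tag{3.5}$$
For $t=0$ this follows from (3.1).

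For $t>0$, the record selected in (S1) was not accepted, so $\langle h,d-y\rangle>\theta$. By (3.3), $\langle h,d-b_t\rangle>0$. Since $b_t$ lies between $b_0$ and $d$, it follows that $\langle h,b_0-b_t\rangle<0$, and hence $\langle h,b_0-y\rangle\le\tau$. Lemma 2.2(i) and (3.1) yield
$$f\ge F(x,b_0)-\varepsilon\ge\psi(b_0)-\varepsilon\ge v-5\varepsilon.$$
Each query of (S2) differs from this one by at most $r+\tau\le2\eta$ in $x$, and by at most $\sigma+2\tau\le2\eta$ in $y$. Its value is therefore at least $v-7\varepsilon$. The probe in (S2) had no hit, so by Lemma 3.1 it forms a lower $(\sigma+\tau,3\eta)$-certificate with center $b_t$ and level $v-7\varepsilon$. Lemma 2.5(i) now gives (3.5).

Every query at step $t$ satisfies $\|y-b_{t-\eta}\|\le\eta+\sigma+\tau\le3\eta$. Together with (3.5), this proves (iv).

The last assertion holds because $2r=\sigma/4$ and $3\theta=\delta/8$ in fine mode. □

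**Lemma 3.3.** *A primal pass has the following properties.*

(i) *If $\eta<1$, all its queries have gap at most $15\varepsilon$.*

(ii) *If it ends the stage early, it produces an ordered pair of refined certificates. Otherwise it preserves $\beta\le\alpha$.*

(iii) *If $\alpha\ge v$ and it does not end the stage early, it produces a refined upper certificate of level at most $v$.*

*Proof.* (i) The coarse scan at $a_t$ is run only if $t=\eta$ or the scan at $a_{t-\eta}$ was complete. In both cases $\varphi(a_{t-\eta})\le v+4\varepsilon$, by (3.1) or Lemma 3.2(iii). Its queries have $\|x-a_{t-\eta}\|\le3\eta$, so $\varphi(x)\le v+5\varepsilon$. The same bound holds for the fine scan, which follows a complete coarse scan at $a$. Now use Lemma 3.2(iv).

(ii) By Lemma 3.2, the two certificates that end a stage early are refined and have the same level. Every saved certificate is refined and has level at most $\alpha$.

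(iii) We claim that the record whose vector is fed at the proposal $a$ satisfies
$$\langle g,a-x\rangle\ge\mu. \tag{3.6}$$
In (P2) it is a hit of a fine scan, so (3.6) holds by definition.

In (P1) it is a hit of a coarse scan at some $a_t$, so $\langle g,a_t-x\rangle\ge\eta^2=\sigma$. Its point $y$ is a shift, so some record $i$ of the upper certificate has $F(x_i,y)\le\beta\le\alpha<f$. Hence $\langle g,x_i-x\rangle\le0$, and
$$\langle g,a_0-x\rangle\le\sigma\le\langle g,a_t-x\rangle.$$
The affine function $s\mapsto\langle g,a_s-x\rangle$ is thus nondecreasing. Its value at $s=1$ is at least $\sigma\ge\mu$, which proves (3.6).

Let $(x^*,y^*)\in Z^*$. By (2.1), some proposal has $\langle g,a-x^*\rangle\le\mu/2$. For its record, (3.6) gives $\langle g,x^*-x\rangle>0$, so Lemma 2.2(i) yields
$$f\le F(x^*,y)\le v\le\alpha.$$
This record cannot come from an aborted scan. It is therefore the top record of a saved certificate, whose level is $f\le v$. □

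We can now state the main result of this section.

**Theorem 3.4.** *Assume (A1)–(A3), and let $z_1,z_2,\dots$ be all the query points of Algorithm 3.1. For every $k\ge1$, the subgradient rule gives*
$$\operatorname{Gap}(z_k)\le C\,LD^p\,(\kappa^6k)^{-p/23},$$
*and the centroid rule gives*
$$\operatorname{Gap}(z_k)\le C\,LD^p\left(\frac{(n+m)^3\log^3(2k/\kappa)}{k}\right)^{p/2}.$$

*Proof.* We first check that every stage produces an ordered pair of refined certificates. By Lemma 3.3(ii), we may suppose that it does not end early.

After the first pass, $\beta\le v$. This follows from Lemma 3.3(iii) if $\alpha\ge v$, and from $\beta\le\alpha$ otherwise. The dual form of Lemma 3.3(iii) then shows that the second pass produces a refined lower certificate of level $\alpha\ge v$. Consequently, the third pass produces a refined upper certificate of level $\beta\le v$.

Refined certificates are also $(\sigma,\delta)$-certificates, so Lemma 3.3(i) applies to all three passes when $\eta<1$. In the initial stage we use the trivial bound $\operatorname{Gap}\le2\omega(1)$. Hence every query in stage $\eta$ satisfies
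$$\operatorname{Gap}(z_k)\le15L(3D\eta)^p. \tag{3.7}$$

Let $N(\gamma)$ be the larger of the lengths of the cutting rules on $X$ and $Y$. A scan makes at most $2\eta^{-1}N(\theta)^2$ queries. A stage therefore makes at most
$$3N\!\left(\frac{\kappa\eta^5}{3072}\right)\left[2\eta^{-2}N(\eta)^2+2\eta^{-1}N\!\left(\frac{\kappa\eta^3}{192}\right)^2\right]$$
queries. Summing over the stages, we find that the index $k$ of a query in stage $\eta$ satisfies
$$k\le C\kappa^{-6}\eta^{-23}\qquad\text{or}\qquad k\le C(n+m)^3\eta^{-2}\log^3\frac{2}{\kappa\eta}$$
for the subgradient and centroid rules, respectively. The first inequality and (3.7) give the first bound. For the second, either $\eta\le1/k$ and (3.7) suffices, or $\log(2/(\kappa\eta))\le\log(2k/\kappa)$ and we solve for $\eta$. □

**Corollary 3.5.** *Under (A1)–(A3), Algorithm 3.1 satisfies $F(z_k)\to v$ at the rates of Theorem 3.4, and $\operatorname{dist}(z_k,Z^*)\to0$. If the saddle point is unique, the whole sequence converges to it.*

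*Proof.* Both $F(z_k)$ and $v$ lie in $[\psi(y_k),\varphi(x_k)]$. The gap is continuous on the compact set $X\times Y$, with zero set $Z^*$. □

**Remark 3.6.** Sets without interior, such as simplices, are covered by taking the balls in (A1) within the affine hulls. Project $g$ and $h$ onto the direction spaces of these hulls, and normalize them when they are nonzero. Lemma 2.2 remains valid, and the analysis uses no other property of these unit or zero vectors.

Assumption (A3) was needed only for the tie $f=\alpha$ in the proof of (3.4). Nevertheless, the dimension-free rate is false without it.

**Theorem 3.7.** *Let $X=Y$ be the unit ball of $\mathbb R^n$, $n\ge2$, and put $K=\lfloor\frac13e^{(n-1)/32}\rfloor$. Suppose that a deterministic method using the queries of Definition 2.1 has $\operatorname{Gap}(z_k)\to0$ for every $F$ satisfying (A2) with $p=L=1$ and every choice of quasi-subgradients. Then, for some such $F$ and choice, $\operatorname{Gap}(z_k)\ge\frac18$ for some $k>K$.*

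*Proof.* Let $e_1$ be the first coordinate vector, and start with the intervals $I=J=(-\frac18,\frac18)$. Answer each of the first $K$ queries with $f=0$, $g=\pm e_1$ and $h=\pm e_1$. Choose the signs so that
$$\{t\in I:\langle g,te_1-x_k\rangle<0\}\quad\text{and}\quad\{t\in J:\langle h,te_1-y_k\rangle>0\}$$
have at least half the lengths of $I$ and $J$, and replace $I$ and $J$ by these sets. At the end, choose $w$, $w'$ and $\rho\in(0,\frac18]$ with $(w-\rho,w+\rho)\subseteq I$ and $(w'-\rho,w'+\rho)\subseteq J$.

If $u$ is uniform on the unit sphere of $\mathbb R^{n-1}$ and $\|c\|\le1$, then $\mathbb P(\langle u,c\rangle\ge\frac14)\le e^{-(n-1)/32}$ [4, Lemma 2.2]. A union bound therefore gives a unit vector $u\perp e_1$ with $\langle u,x_k\rangle\le\frac14$ and $\langle u,y_k\rangle\le\frac14$ for all $k\le K$. Write $a=\langle u,x\rangle$ and $b=\langle u,y\rangle$, and define
$$P=\Bigl(\min\bigl\{b-\tfrac12,\ \rho-|\langle e_1,y\rangle-w'|+(a-\tfrac14)_+\bigr\}\Bigr)_+,$$
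$$Q=\Bigl(\min\bigl\{a-\tfrac12,\ \rho-|\langle e_1,x\rangle-w|,\ \tfrac12-b\bigr\}\Bigr)_+,\qquad F_1=P-Q.$$
Both $P$ and $-Q$ are quasiconvex in $x$ and quasiconcave in $y$, and $PQ=0$. Each sublevel or superlevel set of $F_1$ is therefore one of $P$ or of $-Q$. Moreover, $F_1$ is $1$-Lipschitz in each variable, so it satisfies (A2). Define $F_2$ by exchanging $(x,w)$ with $(y,w')$ and changing the sign.

Both functions vanish on $R=\{a<\frac12,\ b<\frac12\}$. At a point of $R$, the sets $\{F_1(\cdot,y)<0\}$ and $\{F_1(x,\cdot)>0\}$ are, respectively,
$$\{a>\tfrac12,\ |\langle e_1,\cdot\rangle-w|<\rho\}\quad\text{and}\quad\{b>\tfrac12,\ |\langle e_1,\cdot\rangle-w'|<\rho+(a-\tfrac14)_+\}.$$
Symmetric formulas hold for $F_2$. Hence the first $K$ answers are admissible for both functions. So are $g=-u$ and $h=u$, which we return at all other points of $R$.

For $F_1$ we have $\psi(y)\le F_1(0,y)\le\rho$ and
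$$\varphi(x)\ge F_1(x,w'e_1+\tfrac34u)=\min\{\tfrac14,\ \rho+(a-\tfrac14)_+\}.$$
On $R$ we also have $\psi(y)\le0$, so the gap there is at least $\rho$. The method must therefore leave $R$. Its first query outside $R$ has index $k>K$ and is the same for $F_1$ and $F_2$. If $a\ge\frac12$ there, its gap for $F_1$ is at least $\frac14-\rho\ge\frac18$. Otherwise $b\ge\frac12$, and the same bound holds for $F_2$. □

## 4. Nonconvergence of deterministic and stochastic methods

In this section we show that no local method can replace convergence to $Z^*$ in Corollary 3.5 by convergence to a point of $Z^*$.

Let $X=Y=[-1,1]$. Let $\mathcal G$ be the class of $C^\infty$ functions $F:\mathbb R^2\to[0,1]$ with the following properties.

- Both first partial derivatives are bounded by $1$ in absolute value.
- For some $w\in(-1,1)$, every $F(\cdot,y)$ is strictly decreasing on $(-\infty,w]$ and strictly increasing on $[w,\infty)$.
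- Every $F(x,\cdot)$ is constant or strictly monotone.

These functions satisfy (A3), and they satisfy (A2) with $L=1$ for every $p\in(0,1]$.

**Definition 4.1.** A *local method* produces points $z_k\in\mathbb R^2$, where $z_k$ depends only on a random seed $\xi$ and on the germs of $F$ at $z_1,\dots,z_{k-1}$. We require $z_k$ to be measurable in $(\xi,F)$, with the usual topology on $C^\infty(\mathbb R^2)$.

Two functions have the same germ at a point if they agree on a neighborhood of it. The germ determines the value and all derivatives. Within $\mathcal G$, it also determines both quasi-subdifferentials. The definition therefore covers the subgradient methods of [13] with arbitrary stepsizes, when the choice of subgradient and the noise depend on the seed and on local data. It also covers extragradient, regularized and higher-order methods.

**Theorem 4.2.** *For every local method there is $F\in\mathcal G$ such that*
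$$\mathbb P\bigl(z_k\text{ converges to a saddle point of }F\text{ on }X\times Y\bigr)<1.$$
*In particular, every deterministic local method either diverges or has a limit that is not a saddle point, for some $F\in\mathcal G$.*

The proof uses a family of functions that is revealed one scale at a time. Let $I_1=[-1,1]$, and let $I_{i+1}$ be the closed second or fourth fifth of $I_i$. These intervals shrink to a point $w$, which determines them.

Choose smooth $B_i:\mathbb R\to[0,1]$ equal to $1$ on $I_{i+1}$, equal to $0$ outside $I_i$, and strictly monotone on each component of $I_i\setminus I_{i+1}$. Using rescaled copies of two fixed functions, we arrange that $|B_i'|\le5^i$ and $|B_i^{(j)}|\le C_j5^{ij}$. Fix a smooth even function $\chi:\mathbb R\to[0,\frac12]$ that vanishes on $[-1,1]$, is strictly increasing on $[1,\infty)$, and has $|\chi'|\le1$. Put $\lambda_i=100^{-i^2}$.

The remaining parameters are signs $s_i\in\{-1,1\}$, numbers $\zeta_i\in[0,1)$, and smooth functions $q_i:\mathbb R\to[0,1]$ whose derivatives of order at most $i$ are bounded by $1$. Define
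$$u_i(y)=\lambda_i(2+s_i\tanh y)+\sum_{l\le i}\lambda_l\bigl(\zeta_l+q_l(y)\bigr),$$
$$F_{w,\zeta,s,q}(x,y)=\chi(x)+u_1(y)+\sum_{i\ge1}B_i(x)\bigl(u_{i+1}(y)-u_i(y)\bigr). \tag{4.1}$$

**Lemma 4.3.** *The functions (4.1) have the following properties.*

(i) *On $\{x\notin I_i\}$, the function depends only on the intervals and parameters of index at most $i$.*

(ii) $F_{w,\zeta,s,0}\in\mathcal G$.

(iii) *Suppose that $s_i=1$ for $i\ge i_0$, that $q_i=0$ for $i\le i_0$, that all $q_i$ are nondecreasing, and that $\sum_i\lambda_iq_i$ is strictly increasing. Then $F_{w,\zeta,s,q}\in\mathcal G$, and its only saddle point is $(w,1)$.*

*Proof.* Item (i) holds because $B_l$ vanishes outside $I_i$ for $l\ge i$.

The series (4.1) converges with all derivatives, since $\sum_i5^{ij}\lambda_i<\infty$ for every $j$. We have
$$0<\lambda_i-5\lambda_{i+1}\le u_i-u_{i+1}\le3\lambda_i.$$
For $x\in I_i\setminus I_{i+1}$,
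$$F(x,y)=(1-B_i(x))u_i(y)+B_i(x)u_{i+1}(y). \tag{4.2}$$
Outside $I_1$ we have $F=\chi+u_1$, and $F(w,y)=\sum_l\lambda_l(\zeta_l+q_l(y))$. These formulas give the required monotonicity in $x$ and the bounds on $F$ and its first derivatives.

If $q=0$, each $F(x,\cdot)$ is affine in $\tanh y$, which proves (ii).

Under the assumptions of (iii), $u_1$ is affine in $\tanh y$. The function (4.2) is affine in $\tanh y$ for $i<i_0$ and strictly increasing in $y$ for $i\ge i_0$. Also $F(w,\cdot)$ is strictly increasing. Thus $F\in\mathcal G$. A saddle point must have $x^*=w$, and then $y^*=1$. □

Fix a local method. From now on, choose the intervals by independent fair coins and the $\zeta_i$ independently and uniformly, all independently of $\xi$. Probabilities refer to $(\xi,w,\zeta)$, while $s$ and $q$ are deterministic.

**Lemma 4.4.** *For every $s$, the run on $F_{w,\zeta,s,0}$ almost surely has $x_k\ne w$ for all $k$.*

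*Proof.* Fix $\xi$ and $\zeta$, and suppose that $k$ is the first index with $x_k=w$. All earlier $x_j$ lie outside some $I_i$. By Lemma 4.3(i), the point $w=x_k$ is determined by $k$ and $I_1,\dots,I_i$. This leaves countably many possibilities for $w$, whose law has no atoms. □

For $F_{w,\zeta,s,0}$, every point of $\{w\}\times Y$ is a saddle point. The next lemma shows that a method which always succeeds has no choice among them when the signs are eventually constant.

**Lemma 4.5.** *Suppose that the method converges almost surely to a saddle point for every $F\in\mathcal G$. If $s_i=\bar s$ for all large $i$, then $y_k\to\bar s$ almost surely in the run on $F_{w,\zeta,s,0}$.*

*Proof.* By reflection in $y$, assume that $s_i=1$ for $i\ge i_0$. By hypothesis and Fubini's theorem, $y_k$ converges almost surely to some $\bar y\in[-1,1]$. Suppose that
$$\pi:=\mathbb P(\bar y<1)>0,$$
and put $\pi_l=2^{-l}\pi/4$ for $l\ge1$. We construct a perturbation that moves the saddle set to $\{(w,1)\}$ and, with positive probability, leaves the run unchanged.

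*Step 1: the perturbation.* Choose a dense sequence $t_1,t_2,\dots$ in $\mathbb R$ containing no atom of the law of $\bar y$. Choose $\rho_l>0$ such that
$$|\bar y-t_l|>2\rho_l \tag{4.3}$$
fails with probability at most $\pi_l$.

Almost surely, only finitely many $k$ have $|y_k-\bar y|\ge\rho_l$, and by Lemma 4.4 none of them has $x_k=w$. We can therefore choose deterministic indices $i_0<n_1<n_2<\cdots$ such that
$$|y_k-\bar y|<\rho_l\quad\text{for every }k\text{ with }x_k\in I_{n_l-1} \tag{4.4}$$
fails with probability at most $\pi_l$.

Let $q_{n_l}$ be smooth and nondecreasing, equal to $0$ on $(-\infty,t_l-\rho_l]$, equal to a constant $\gamma_l\in(0,\pi_l]$ on $[t_l+\rho_l,\infty)$, and with positive derivative at $t_l$. Taking $\gamma_l$ small ensures the required derivative bounds. Set all other $q_i$ to zero.

The sum $\sum_i\lambda_iq_i$ is nondecreasing and has positive derivative on a dense set, so it is strictly increasing. By Lemma 4.3(iii), the hypothesis and Fubini's theorem,
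$$\text{the run on }F_{w,\zeta,s,q}\text{ has }y_k\to1\text{ almost surely.} \tag{4.5}$$

*Step 2: a change of parameters.* In the unperturbed run, let $k$ be the first index with $x_k\in I_{n_l-1}$, and put $d_l=q_{n_l}(y_k)$. Put $d_l=0$ if there is no such index. By Lemma 4.3(i), $d_l$ is a function of $\xi$, $w$ and $\zeta_1,\dots,\zeta_{n_l-1}$. Define
$$\zeta'_{n_l}=\zeta_{n_l}-d_l\pmod 1,$$
and let $\zeta_i'=\zeta_i$ for all other $i$.

Conditionally on $\xi,w,\zeta_1,\dots,\zeta_{i-1}$, the variable $\zeta'_i$ is uniform and $\zeta'_1,\dots,\zeta'_{i-1}$ are fixed. Hence $(\xi,w,\zeta')$ has the same law as $(\xi,w,\zeta)$. In particular, (4.5) holds with $\zeta'$ in place of $\zeta$.

*Step 3: the two runs coincide.* Consider the event that $\bar y<1$, that $x_k\ne w$ for all $k$, and that (4.3), (4.4) and $\zeta_{n_l}\ge\gamma_l$ hold for every $l$. Its probability is at least
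$$\pi-3\sum_l\pi_l=\pi/4.$$
On this event no reduction modulo $1$ occurs, so (4.1) gives
$$F_{w,\zeta',s,q}(x,y)-F_{w,\zeta,s,0}(x,y)=\sum_l\lambda_{n_l}B_{n_l-1}(x)\bigl(q_{n_l}(y)-d_l\bigr). \tag{4.6}$$

We claim that (4.6) vanishes near every point $z_k$ of the unperturbed run. Since $x_k\ne w$, all but finitely many terms vanish on a common neighborhood of $z_k$. Consider one of the remaining terms. If $x_k\notin I_{n_l-1}$, then $B_{n_l-1}$ vanishes near $x_k$. Otherwise (4.3) and (4.4) place $y_k$ at distance greater than $\rho_l$ from $t_l$, on the same side as $\bar y$. The same holds for the point used to define $d_l$, so $q_{n_l}\equiv d_l$ near $y_k$. This proves the claim.

The two functions thus have the same germ at every $z_k$. By induction, their runs with seed $\xi$ coincide. With probability at least $\pi/4$, the run on $F_{w,\zeta',s,q}$ therefore has $y_k\to\bar y<1$. This contradicts Step 2. □

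*Proof of Theorem 4.2.* Suppose that the method converges almost surely to a saddle point for every $F\in\mathcal G$. We construct sign sequences $s^{(j)}$ that are eventually equal to $(-1)^j$, starting from $s^{(1)}\equiv-1$ and $k_0=i_0=0$.

Given $s^{(j)}$, consider the run on $F_{w,\zeta,s^{(j)},0}$. By Lemma 4.5, choose $k_j>k_{j-1}$ with
$$\mathbb P\bigl((-1)^jy_{k_j}>\tfrac12\bigr)\ge1-2^{-j}.$$
By Lemma 4.4, choose $i_j>i_{j-1}$ with
$$\mathbb P\bigl(x_1,\dots,x_{k_j}\notin I_{i_j}\bigr)\ge1-2^{-j}.$$
Let $s^{(j+1)}$ agree with $s^{(j)}$ up to index $i_j$ and equal $(-1)^{j+1}$ afterwards.

The limiting sequence $s$ agrees with $s^{(j)}$ up to index $i_j$, for every $j$. By Lemma 4.3(i), the run on $F_{w,\zeta,s,0}$ therefore satisfies
$$\mathbb P\bigl((-1)^jy_{k_j}>\tfrac12\bigr)\ge1-2^{1-j}\quad\text{for all }j.$$
By the Borel–Cantelli lemma, $y_k$ diverges almost surely. But $F_{w,\zeta,s,0}\in\mathcal G$ for all $w$ and $\zeta$, so our supposition and Fubini's theorem give almost sure convergence. This is a contradiction. □

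## 5. Conclusion and future work

For quasiconvex-quasiconcave problems satisfying (A1)–(A3), the question raised in [13] has a two-part answer. There is a method whose iterates all approach the saddle set, with a dimension-free rate for the duality gap and the function values. No local method can guarantee that its iterates converge to a single saddle point, even for smooth functions of two variables. Without (A3), deterministic methods also lose the dimension-free rate.

We do not claim that the exponents in Theorem 3.4 are optimal, and the exponent $p/23$ is too small to be of practical use. Finding the best exponent is a natural next problem. Algorithm 3.1 also needs exact quasi-subgradients and exact comparisons of values, and we leave open whether a rate for every iterate is possible when these are noisy.

## References

[1] I. Anagnostides, I. Panageas, G. Farina and T. Sandholm, *On last-iterate convergence beyond zero-sum games*, arXiv:2203.12056.

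[2] M. Avriel, W. E. Diewert, S. Schaible and I. Zang, *Generalized Concavity*, Plenum Press, New York, 1988.

[3] A. B. Bakushinskii and B. T. Polyak, *On the solution of variational inequalities*, Soviet Math. Dokl. **15** (1974), 1705–1710.

[4] K. Ball, *An elementary introduction to modern convex geometry*, in: Flavors of Geometry, Cambridge University Press, 1997, 1–58.

[5] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. **48** (1974), 114–126.

[6] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, *Fast last-iterate convergence of learning in games requires forgetful algorithms*, arXiv:2406.10631.

[7] Y. Cai and W. Zheng, *Doubly optimal no-regret learning in monotone games*, Proc. 40th International Conference on Machine Learning, 2023.

[8] B. C. Eaves, *Homotopies for computation of fixed points*, Math. Program. **3** (1972), 1–22.

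[9] C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet, *The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback*, arXiv:2604.16087.

[10] E. M. Gold, *Language identification in the limit*, Inform. Control **10** (1967), 447–474.

[11] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. **10** (1960), 1257–1261.

[12] S. Hart and A. Mas-Colell, *Uncoupled dynamics do not lead to Nash equilibrium*, Amer. Econ. Rev. **93** (2003), 1830–1836.

[13] Y. H. Hu, X. Q. Yang and C. K. W. Yu, *Subgradient methods for saddle point problems of quasiconvex optimization*, Pure Appl. Funct. Anal. **2** (2017), 83–97.

[14] K. C. Kiwiel, *Convergence and efficiency of subgradient methods for quasiconvex minimization*, Math. Program. **90** (2001), 1–25.

[15] I. V. Konnov, *On convergence properties of a subgradient method*, Optim. Methods Softw. **18** (2003), 53–62.

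[16] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody **12** (1976), 747–756.

[17] A. Nedić and A. Ozdaglar, *Subgradient methods for saddle-point problems*, J. Optim. Theory Appl. **142** (2009), 205–228.

[18] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.

[19] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[20] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

[21] A. Soleymani, G. Farina, P. Jaillet and G. Piliouras, *Homological barriers to stable learning of first-order Nash equilibria*, arXiv:2611.11693.

[22] T. Zheng, J. Li and A. M.-C. So, *Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems*, arXiv:2607.11056.
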